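# Online Mirror Descent as Averaging: A Short Proof of the Step Size Theorem for Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger bridge (SB) is usually learned from noisy estimates. Han, Kim, Yoo and Zhang (2025) stabilize these estimates by online mirror descent (OMD). Their main theorem says that OMD converges exactly when the step sizes vanish and have an infinite sum, and that harmonic steps give an $\mathcal O(1/T)$ rate. In this paper, we derive the theorem from Taylor's formula and the Pythagorean theorem, without Bregman identities or a logarithmic Sobolev inequality. We make explicit two conditions on the noise that the original argument relies on, and we show that the conclusions can fail if either is dropped. For stationary noise, we also determine exactly when each direction of the theorem holds.

## 1 Introduction

The Schrödinger bridge is the coupling of two distributions that is closest in relative entropy to a Gibbs reference measure. A data-driven solver does not return this coupling $\pi^*$. It returns a stream of estimates $\pi^\circ_1,\pi^\circ_2,\dots$, which Han et al. (2025) combine by **online mirror descent** on the costs $\mathrm{KL}(\cdot\Vert\pi_t^\circ)$. Their Theorem 1 concerns estimates whose dual average is $\pi^*$. It asserts that the expected divergence between $\pi^*$ and the iterate tends to zero if and only if

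$$\eta_t\to0\qquad\text{and}\qquad\sum_{t=1}^\infty\eta_t=\infty,\tag{S}$$

and that it is $\mathcal O(1/T)$ for $\eta_t=2/(t+1)$. The original proof follows the divergence from step to step, bounding its increments from above and from below.

In this paper, we follow the centered log-density of the iterate with respect to $\pi^*$. This function obeys a linear recursion and stays under a deterministic envelope. The envelope lets us compare the divergence with a Hilbert norm that does not change over time. In that norm, one scalar identity gives sufficiency, necessity and the rate.

*Table 1: A comparison of the two proofs.*

| | Han et al. (2025, App. A.2) | This paper |
|---|---|---|
| Quantity followed | Bregman divergence | A squared norm |
| Recursions | Two inequalities | One identity |
| Supporting lemmas | Ten | Two |
| Three-point identities, relative smoothness | Used | Not used |
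| Logarithmic Sobolev inequality (LSI) | Assumed | Not needed |

**Our contributions.**

- We prove all three assertions by an elementary argument that allows arbitrary positive step sizes (§4.1–4.2). The complete proof is in Appendices A.1 and A.2.
- We show that the hypotheses as printed need repair: ergodicity of the estimates implies none of the three assertions. For stationary estimates, we give exact conditions for both implications and nearly matching conditions for the rate (§4.3). The short proof does not depend on this part.

## 2 Related Work

**Step sizes in OMD.** Lei and Zhou (2020) proved that (S) characterizes convergence in finite dimensions, for independent samples with positive variance. Their method rests on a one-step identity for the Bregman divergence. Han et al. (2022) gave similar results for imitation learning, and Han et al. (2025) carried the method to SB. We know of no other proof of the SB theorem. Our treatment of the final scalar recursion is classical (Robbins and Monro, 1951), and Lei and Zhou telescope in the same way to obtain the rate.

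**Entropic mirror descent.** Aubin-Frankowski et al. (2022) developed mirror descent on spaces of measures, and Karimi et al. (2024) analyzed Sinkhorn steps with noisy gradients. A mirror step on a KL cost is known to be a geometric mixture (Chopin et al., 2024). This fact is the "dual iteration" of Han et al. (2025), and we reprove it as Lemma 1.

**Quadratic bounds and weighted averages.** Barron and Sheu (1991) compared relative entropy with the squared $L^2$ norm of a bounded log-density ratio. Lemma 2 adapts their bound to unbounded ratios by keeping the envelope inside the integral. Theorem 2(a) follows the arguments for weighted ergodic averages due to Cohen (1940), Blum and Hanson (1960), and Hanson and Pledger (1969).

## 3 General Properties of the Online Problem

**Notation.** Write $z=(x,y)\in\mathbb R^d\times\mathbb R^d$ and $(\varphi\oplus\psi)(z)=\varphi(x)+\psi(y)$. For marginals $\mu,\nu$, let $c_\varepsilon(z)=|x-y|^2/(2\varepsilon)$ and $\mathcal R=e^{-c_\varepsilon}\mu\otimes\nu$. The bridge $\pi^*=e^{\varphi^*\oplus\psi^*}\mathcal R$ minimizes $\Omega=\mathrm{KL}(\cdot\Vert\mathcal R)$ among couplings of $\mu$ and $\nu$.

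As in Han et al. (2025), the marginals are asymptotically strongly log-concave. Each has a density $e^{-U}$ with $\langle\nabla U(x),x\rangle\ge\alpha|x|^2-\beta|x|$ for some $\alpha>0$, and hence has Gaussian tails. We use only the consequence

$$\int e^{\lambda|z|}\,d\pi^*<\infty\qquad\text{for all }\lambda>0.\tag{1}$$

**The model class.** Fix $\mathcal K>0$ and anchor functions $(\varphi_0,\psi_0)$. Let $\mathcal C$ consist of the probability measures $e^{\varphi\oplus\psi}\mathcal R$ for which $\varphi-\varphi_0$ and $\psi-\psi_0$ are $C^2$ and $\mathcal K$-Lipschitz. We assume that $\pi^*$, the initial point $\pi_1$ and all estimates $\pi_t^\circ$ belong to $\mathcal C$.

**Remark 1 (The anchor).** The original class has $\varphi_0=\psi_0=0$. We allow other anchors because that class never contains the bridge. Indeed, the first marginal constraint gives $e^{-\varphi^*(x)}=\int e^{\psi^*(y)-c_\varepsilon(x,y)}\,d\nu(y)$. Also $c_\varepsilon\ge\lambda|x|-\lambda|y|-\varepsilon\lambda^2/2$ for every $\lambda>0$. So a Lipschitz $\psi^*$ forces $\varphi^*$ to grow superlinearly.

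Our proofs use only (1) and $\pi^*\in\mathcal C$. Every member of the original class satisfies (1). Our results therefore also hold verbatim in that class, with the dual mean $\pi^\circ_{\mathcal D}$ of the estimates in place of $\pi^*$.

**The OMD update.** On probability measures, the Bregman divergence $D_\Omega$ is $\mathrm{KL}$. The first variation of $\mathrm{KL}(\cdot\Vert\pi_t^\circ)$ at $\pi_t$ is $\log(d\pi_t/d\pi_t^\circ)$, up to a constant. For deterministic steps $\eta_t>0$, the update is thus

$$\pi_{t+1}=\operatorname*{arg\,min}_{\pi\in\mathcal C}\Bigl\{\int\log\frac{d\pi_t}{d\pi_t^\circ}\,d(\pi-\pi_t)+\frac1{\eta_t}\mathrm{KL}(\pi\Vert\pi_t)\Bigr\}.\tag{2}$$

For $\eta_t\le1$, Lemma 1 shows that the minimizer exists and is unique. For $\eta_t>1$ we assume this, as the original paper does. The quantity of interest is

$$A_T=\mathbb E\,D_\Omega(\pi^*\Vert\pi_T)=\mathbb E\,\mathrm{KL}(\pi^*\Vert\pi_T).$$

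We read the original symbol $\mathbb E_{1:T}$ as expectation over the estimates, as in Lei and Zhou (2020). If it is read as an average over time, the rate fails even for independent estimates (Appendix A.4).

**The dual error.** For $\pi\in\mathcal C$, the function $\log(d\pi/d\pi^*)$ is a direct sum of two $2\mathcal K$-Lipschitz functions. Subtract its $\pi^*$-mean and call the result $f_\pi$. Writing $\Lambda(\pi)=\mathrm{KL}(\pi^*\Vert\pi)$, we have

$$\int f_\pi\,d\pi^*=0,\qquad d\pi=e^{f_\pi-\Lambda(\pi)}\,d\pi^*,\qquad\Lambda(\pi)=\log\int e^{f_\pi}\,d\pi^*.\tag{3}$$

Averaging $f_\pi(z)-f_\pi(z')$ over $z'\sim\pi^*$ gives an envelope common to all of $\mathcal C$:

$$|f_\pi(z)|\le b(z):=2\mathcal K\int\bigl(|x-x'|+|y-y'|\bigr)\,d\pi^*(z').$$

Since $b$ grows linearly, (1) shows that $B=\int e^b\,d\pi^*$ and $M^2=\int b^2e^{3b}\,d\pi^*$ are finite. For a random function $h$, define the Hilbert norms

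$$\|h\|^2=\mathbb E\int h^2e^{b}\,d\pi^*,\qquad\|h\|_-^2=\mathbb E\int h^2e^{-b}\,d\pi^*,$$

and let $\langle\cdot,\cdot\rangle$ be the inner product of the first. We abbreviate $f_t=f_{\pi_t}$ and $g_t=f_{\pi_t^\circ}$. Both have norm at most $M$.

## 4 Analyzing Online Mirror Descent via Averaging

### 4.1 Mirror descent as a linear recursion

The first lemma describes the dynamics of the dual error, and the second relates this error to the divergence.

**Lemma 1 (Linear recursion).** *If $\eta_t\le1$, then (2) has a unique minimizer, and*

$$f_{t+1}=(1-\eta_t)f_t+\eta_tg_t.\tag{4}$$

**Lemma 2 (Quadratic comparison).** *For every random $\pi\in\mathcal C$,*

$$\frac1{2B}\|f_\pi\|_-^2\le\mathbb E\,\mathrm{KL}(\pi^*\Vert\pi)\le\frac12\|f_\pi\|^2\le\frac M2\|f_\pi\|_-.$$

*In particular, along any sequence, $\mathbb E\,\mathrm{KL}(\pi^*\Vert\pi)\to0$ if and only if $\|f_\pi\|\to0$.*

### 4.2 The step size theorem

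Let $\mathcal F_t$ be the history generated by $\pi_1,\dots,\pi_t$ and $\pi_1^\circ,\dots,\pi_{t-1}^\circ$.

**Assumption 1 (Noise).**

(a) *Unbiasedness:* for all large $t$, $\mathbb E[g_t(z)\mid\mathcal F_t]=0$ for every $z$.

(b) *Persistence:* $\liminf_t\mathbb E\,\mathrm{KL}(\pi^*\Vert\pi_t^\circ)>0$.

Part (a) says that the potentials of $\pi_t^\circ$ have conditional mean $\varphi^*\oplus\psi^*$, up to a constant. It is the conditional form of the original hypothesis $\pi^\circ_{\mathcal D}=\pi^*$. Neither independence nor stationarity is required.

Both parts come from the lemma "Step size II" in the original proof. That lemma assumes a positive noise level, which is (b). Without it, $\pi_t^\circ\equiv\pi^*$ and $\eta_t\equiv1$ would contradict necessity. The proof of the lemma also discards the expected pairing of the noise with the current iterate, citing ergodicity. Part (a) is the standard condition that justifies this step. Proposition 1 below shows that ergodicity cannot replace it.

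**Theorem 1 (Step sizes).** *Under Assumption 1, $A_T\to0$ if and only if (S) holds. If $\eta_t=2/(t+1)$, then $A_T=\mathcal O(1/T)$, and $A_{T+1}\le2M^2/(3T)$ when (a) holds from $t=1$. Part (b) is needed only for the necessity of (S).*

The reason is that (a) makes the two terms on the right of (4) orthogonal. The proof is in Appendix A.2.

### 4.3 Stationary estimates

The printed hypotheses of Han et al. (2025) ask that the estimates be generated by an ergodic measure-preserving transformation, with dual time average $\pi^*$. In our notation, $\{g_t\}$ is then stationary and ergodic with $\mathbb E g_t=0$. The same two lemmas show what is true in this setting. Put $r(k)=\langle g_1,g_{1+k}\rangle$ and $S_T=g_1+\dots+g_T$.

**Theorem 2 (Stationary noise).** *Let $\{g_t\}$ be stationary with mean zero, let $\pi_1$ be deterministic, and consider schedules with values in $(0,1]$.*

*(a) Every schedule satisfying (S) gives $A_T\to0$ if and only if $r(k)\to0$. For nonincreasing schedules satisfying (S), ergodicity is enough.*

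*(b) Every schedule giving $A_T\to0$ satisfies (S) if and only if there is no summable sequence $u_t>0$ with $\sum_{t\ge1}u_tg_t=0$.*

*(c) For $\eta_t=2/(t+1)$, the rate $A_T=\mathcal O(1/T)$ holds if $\|S_T\|^2=\mathcal O(T)$, and only if $\|S_T\|_-^2=\mathcal O(T)$.*

*In particular, both the equivalence with (S) and the rate hold whenever $0<\sum_{k\ge0}|r(k)|<\infty$.*

Ergodicity guarantees none of the three conditions.

**Proposition 1 (Counterexamples).** *There are Gaussian marginals and a class $\mathcal C\ni\pi^*$ with a uniform LSI for which the following hold.*

*(i) For some stationary ergodic estimates with mean-zero dual error, (S) is neither sufficient nor necessary for $A_T\to0$.*

*(ii) For other such estimates, driven by an irreducible aperiodic Markov chain, $\eta_t=2/(t+1)$ does not give $A_T=\mathcal O(1/T)$.*

*Both examples satisfy Assumption 1(b).*

## 5 Conclusion

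In this paper, we showed that the step size theorem for SB is a statement about weighted averages in a Hilbert space. The Lipschitz constraint supplies an envelope, Taylor's formula compares the divergence with a squared norm, and orthogonality computes that norm.

**Limitations.** We prove the theorem with its noise hypotheses repaired, since Proposition 1 rules out a proof from ergodicity alone. The constant $M$ depends on the dimension and can be much larger than a constant obtained from an LSI. Like the original theorem, our results concern the exact update (2) rather than its Gaussian mixture approximation.

**Future research.** The two conditions in Theorem 2(c) use different weights, and it would be useful to close this gap. Another direction is to add the error of the mixture approximation to (4) as a bias term.

## Appendix A: Details and Proofs

### A.1 Proofs of Lemmas 1 and 2

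*Proof of Lemma 1.* By (3), the objective in (2) differs by a constant from

$$J_t(\pi)=\int(f_t-g_t)\,d\pi+\eta_t^{-1}\mathrm{KL}(\pi\Vert\pi_t).$$

Let $h=(1-\eta_t)f_t+\eta_tg_t$, and let $\hat\pi$ be the probability measure proportional to $e^h\pi^*$. Up to constants, its potentials are convex combinations of those of $\pi_t$ and $\pi_t^\circ$. Hence $\hat\pi\in\mathcal C$ and $f_{\hat\pi}=h$. By (3) again,

$$\eta_tJ_t(\pi)=\mathrm{KL}(\pi\Vert\pi^*)-\int h\,d\pi+\text{const}=\mathrm{KL}(\pi\Vert\hat\pi)+\text{const}.$$

The unique minimizer is therefore $\hat\pi$. ∎

*Proof of Lemma 2.* Let $f=f_\pi$ and $Z=\int e^f\,d\pi^*$. Since $|f|\le b$, Taylor's formula gives

$$\tfrac12f^2e^{-b}\le e^f-1-f\le\tfrac12f^2e^{b}.$$

The middle term has $\pi^*$-integral $Z-1$. Thus $1\le Z\le B$, and so $(Z-1)/B\le\log Z\le Z-1$. As $\log Z=\mathrm{KL}(\pi^*\Vert\pi)$, taking expectations gives the first two inequalities. The third is Cauchy–Schwarz applied to $f^2e^b\le(|f|e^{-b/2})(be^{3b/2})$. ∎

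### A.2 Proof of Theorem 1

Put $a_t=\|f_t\|^2$ and $v_t=\|g_t\|^2\le M^2$. By Lemma 2, $A_t\le a_t/2$, and $A_t\to0$ if and only if $a_t\to0$.

Suppose first that $\eta_t\le1$ for all large $t$. This is automatic under (S). Since $f_t$ is $\mathcal F_t$-measurable, Assumption 1(a) and Fubini's theorem give $\langle f_t,g_t\rangle=0$ for large $t$. By Lemma 1, there is $n$ such that

$$a_{t+1}=(1-\eta_t)^2a_t+\eta_t^2v_t\qquad(t\ge n).\tag{5}$$

*Sufficiency.* Assume (S) and fix $\delta>0$. For large $t$ we have $\eta_tM^2\le\delta$, so (5) gives

$$a_{t+1}-\delta\le(1-\eta_t)(a_t-\delta).$$

Since $\sum\eta_t=\infty$, iterating gives $\limsup a_t\le\delta$. Hence $a_t\to0$.

*Necessity.* Assume $a_t\to0$. By Assumption 1(b) and Lemma 2, $v_t\ge v>0$ for large $t$. Then (5) gives $a_{t+1}\ge v\eta_t^2>0$, so $\eta_t\to0$. Choose $m\ge n$ with $a_m>0$ and $\eta_t<1$ for all $t\ge m$. By (5),

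$$a_T\ge a_m\prod_{t=m}^{T-1}(1-\eta_t)^2.$$

The product must tend to zero, so $\sum\eta_t=\infty$.

*Rate.* For $\eta_t=2/(t+1)$, identity (5) reads

$$t^2(t+1)^2a_{t+1}=(t-1)^2t^2a_t+4t^2v_t.$$

Sum from $n$ to $T$ and use $\sum_{t\le T}t^2\le T(T+1)^2/3$. This gives

$$A_{T+1}\le\frac{a_{T+1}}2\le\frac{(n-1)^2n^2M^2}{2T^2(T+1)^2}+\frac{2M^2}{3T}.$$

The first term on the right vanishes when $n=1$.

*Steps larger than one.* It remains to show that $a_t\to0$ forces $\eta_t\le1$ for large $t$. If $\eta_t>1$, compare the minimizer $\pi_{t+1}$ with the competitor $\pi_t^\circ$ and use (3):

$$\int(f_t-g_t)\,d\pi_{t+1}\le J_t(\pi_{t+1})\le J_t(\pi_t^\circ)\le\int(f_t-g_t)\,d\pi_t^\circ+\mathrm{KL}(\pi_t^\circ\Vert\pi_t)=\Lambda(\pi_t)-\Lambda(\pi_t^\circ).$$

Since $g_t-f_t$ has $\pi^*$-mean zero,

$$\int(g_t-f_t)\,d\pi_{t+1}=e^{-\Lambda(\pi_{t+1})}\int(g_t-f_t)(e^{f_{t+1}}-1)\,d\pi^*\le2\int b\,|f_{t+1}|\,e^b\,d\pi^*.$$

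By Cauchy–Schwarz, $\mathbb E\Lambda(\pi_t^\circ)\le A_t+2M\sqrt{a_{t+1}}$. The right side tends to zero, so Assumption 1(b) allows this for only finitely many $t$. ∎

### A.3 Proof of Theorem 2

By Lemma 2, $A_T\to0$ is equivalent to $\|f_T\|\to0$. Unrolling (4) gives

$$f_{T+1}=p_Tf_1+\sum_{t\le T}w_tg_t,\qquad p_T=\prod_{s\le T}(1-\eta_s),\qquad w_t=\eta_t\prod_{t<s\le T}(1-\eta_s).\tag{6}$$

The weights $w_t$ depend on $T$, and $p_T+\sum_tw_t=1$. Conversely, any sequence $u_t>0$ with partial sums $U_t$ defines a schedule:

$$\eta_t=\frac{u_t}{U_t},\qquad f_{T+1}=\frac1{U_T}\sum_{t\le T}u_tg_t.\tag{7}$$

Here $\prod_{t=2}^T(1-\eta_t)=U_1/U_T$, so $\sum\eta_t$ and $\sum u_t$ converge or diverge together.

*Part (a).* Under (S), $p_T\to0$ and each fixed $w_t\to0$ as $T\to\infty$. Since $w_t\le\eta_t$, also $\max_tw_t\to0$. For every $N$,

$$\Bigl\|\sum_tw_tg_t\Bigr\|^2=\sum_{s,t}w_sw_t\,r(|s-t|)\le(2N+1)\,r(0)\max_tw_t+\sup_{k>N}|r(k)|.$$

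So $r(k)\to0$ implies convergence.

If $r(k)\not\to0$, there are $\delta>0$, a sign $\sigma$ and an infinite set $I$ with $\sigma\langle g_t,g_1\rangle\ge\delta$ for $t\in I$. In (7), take $u_t=1$ on $I$ and $u_t=2^{-t}$ elsewhere. This schedule satisfies (S), but $\liminf_T\sigma\langle f_T,g_1\rangle\ge\delta$.

Now let the noise be ergodic and let the schedule be nonincreasing and satisfy (S). Then $w_{t+1}-w_t\le\eta_tw_{t+1}$ for $1\le t<T$. Extended by zero to all integers, the weights therefore have total variation

$$\tau_T\le2w_1+2\sum_{t<T}\eta_tw_{t+1}\longrightarrow0.$$

Replacing each $g_t$ by $g_{t+j}$ changes $\sum_tw_tg_t$ by at most $jM\tau_T$ in norm. Averaging over $0\le j<N$ gives

$$\Bigl\|\sum_tw_tg_t\Bigr\|\le NM\tau_T+\|S_N\|/N.$$

The ergodic theorem at each $z$ and dominated convergence give $\|S_N\|/N\to0$. Let $T\to\infty$ and then $N\to\infty$.

*Part (b).* If such a sequence $u_t$ exists, (7) is a summable schedule with $\|f_T\|\to0$.

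Suppose that none exists, so that in particular $r(0)>0$, and assume $\|f_T\|\to0$. By (4), $\eta_t\sqrt{r(0)}\le\|f_{t+1}\|+\|f_t\|$, so $\eta_t\to0$. Assume for contradiction that $\sum\eta_t<\infty$. Let $m$ be the last index with $\eta_m=1$, or $m=1$ if there is none. The weights in (6) are dominated by $\eta_t$. Their limits $u_t$ vanish for $t<m$ and are positive for $t\ge m$. Hence

$$p_\infty f_1+\sum_{t\ge m}u_tg_t=0.$$

Taking expectations shows that $p_\infty f_1=0$. By stationarity, the remaining relation can be shifted to start at $t=1$, a contradiction.

*Part (c).* This schedule is (7) with $u_t=t$. So $f_{T+1}=2Q_T/(T(T+1))$, where $Q_T=\sum_{t\le T}tg_t$. Summation by parts gives

$$Q_T=TS_T-\sum_{t<T}S_t,\qquad S_T=\frac{Q_T}T+\sum_{t<T}\frac{Q_t}{t(t+1)}.$$

In either norm, $S_T=\mathcal O(T^{1/2})$ is therefore equivalent to $Q_T=\mathcal O(T^{3/2})$. Both claims follow from Lemma 2.

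*Summable covariances.* Assume $0<\sum_k|r(k)|<\infty$. Then $r(k)\to0$ and $\|S_T\|^2\le2T\sum_{k\ge0}|r(k)|$, so only the condition in (b) needs checking. The spectral density $\rho(\theta)=\sum_{k\in\mathbb Z}r(|k|)e^{ik\theta}$ is continuous, nonnegative and not identically zero. For summable $u_t>0$, put $W(\zeta)=\sum_tu_t\zeta^t$. Then

$$\Bigl\|\sum_tu_tg_t\Bigr\|^2=\frac1{2\pi}\int_0^{2\pi}|W(e^{i\theta})|^2\rho(\theta)\,d\theta.$$

If this were zero, $W$ would vanish on an arc. A product of finitely many rotations of $W$ would then vanish on the unit circle, and hence on the disc by the maximum principle. This forces $W\equiv0$, contradicting $u_t>0$. ∎

### A.4 Proof of Proposition 1

Take $d=1$ and $\mu=\nu=\mathcal N(0,1)$, so that $\pi^*$ is a nondegenerate Gaussian. Use the anchor $(\varphi^*,\psi^*)$ and $\mathcal K=1$.

Every member of $\mathcal C$ is proportional to $e^h\pi^*$ for a $\sqrt2$-Lipschitz function $h$. Convolution with a wide Gaussian splits $h$ into a part with uniformly small Hessian and a uniformly bounded remainder. Strongly log-concave measures satisfy an LSI (Bakry and Émery, 1985). A bounded perturbation of the log-density changes its constant by at most the exponential of the oscillation (Holley and Stroock, 1987). So the LSI holds uniformly on $\mathcal C$.

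For random signs $\xi_t$, let $\pi_t^\circ=e^{\xi_tx-1/2}\pi^*$. Then $g_t(z)=\xi_tx$ and $\mathrm{KL}(\pi^*\Vert\pi_t^\circ)=1/2$, so Assumption 1(b) holds.

*(i)* Let $\xi_t=(-1)^t\xi_0$ for a fair sign $\xi_0$. This process is stationary and ergodic with mean zero. Since $r(k)=(-1)^kr(0)$, sufficiency fails by Theorem 2(a). The weights $u_{2j-1}=u_{2j}=2^{-j}$ give $\sum_tu_tg_t=0$, so necessity fails by Theorem 2(b).

*(ii)* Consider a Markov chain on pairs $(\xi,j)\in\{\pm1\}\times\{0,1,\dots\}$. If $j\ge1$, it moves to $(\xi,j-1)$. If $j=0$, it draws a new fair sign and an independent counter $J$ with $\mathbb P(J\ge j)=(j+1)^{-3/2}$. The chain is irreducible and aperiodic, with invariant law proportional to $(j+1)^{-3/2}$. Started from that law, it is stationary and ergodic, and

$$\mathbb E[\xi_1\xi_{1+k}]=\mathbb P(j_1\ge k)\ge c\,(k+1)^{-1/2}$$

for some $c>0$. Hence $\|S_T\|_-^2\ge c'T^{3/2}$ for some $c'>0$, and the rate fails by Theorem 2(c). ∎

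The same model explains our reading of $\mathbb E_{1:T}$ in §3. For independent fair signs and $\eta_t=2/(t+1)$, formulas (3) and (7) give $A_{T+1}=(2T+1)/(3T(T+1))$. The order $1/T$ in Theorem 1 is therefore attained, while the time average $T^{-1}\sum_{t\le T}A_t$ has order $(\log T)/T$.
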